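# Coflow Scheduling in Networks without Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Chowdhury, Khuller, Purohit, Yang and You obtain a 2-approximation for the total weighted completion time of coflows in a network by solving a time-indexed linear program and slowing its solution down by a random factor. In their experiments the solution did best when it was not slowed down at all, although they regarded this heuristic as having no worst-case guarantee. We show that its approximation ratio is exactly 2. If the horizon of the LP leaves enough time after the last release to send the flows one by one, then every optimal solution, run as it stands, costs at most twice the LP value.

An unrounded LP also works online, when demands are revealed at release. We give a deterministic algorithm that is $e$-competitive for all weighted $\ell_p$ norms of the completion times at once. No smaller constant is possible for all these norms at once, even offline. Both algorithms take polynomial time if the horizon is polynomial, and otherwise do so with an extra $\epsilon$ in the ratio. The online algorithm extends to clairvoyant polytope scheduling. In particular, it lowers the best known deterministic ratio for weighted completion time on unrelated machines with preemption and migration from $3$ to $e+\epsilon$.

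## 1 Introduction

A stage of a distributed computation usually cannot start until a whole collection of data transfers has ended. Chowdhury and Stoica [7] called such a collection a *coflow*. When the computation spans several datacenters, coflows compete for the links of a general capacitated network. In the *single path model* [17], each transfer has a prescribed route. In the *free path model*, it may be split over any number of routes.

Chowdhury et al. [6] gave a 2-approximation for total weighted completion time in both models, and showed that any smaller constant is NP-hard to achieve. Their linear program has an unusual feature: each of its solutions is already a feasible schedule. Only the objective is relaxed. The LP charges a coflow for the average time at which its data is sent, whereas the true cost depends on the last piece. A coflow that sends 90% of its data in slot 1 and the rest in slot 10 is charged 1.9 and finishes at time 10. Their algorithm, Stretch, removes such tails by slowing the schedule down by a random factor $1/\lambda$ and stopping each flow once its demand is met.

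The experiments in [6] point in another direction. The best choice was consistently $\lambda=1$, which runs the LP solution unchanged. The authors recommend this as a heuristic, but warn that its worst case is unbounded [6, Section 6.2]. Their example, however, concerns one coflow, and the objective is a sum over all of them. This raises the question we study.

> How good is the schedule obtained by solving a linear program and running its solution without any rounding?

### 1.1 Related Work

Slowing down an LP solution goes back to Schulz and Skutella [24] and Queyranne and Sviridenko [22]. It also underlies the ratios $2$ and $2+\epsilon$ for matroid coflows [14], polytope scheduling [15], and polytope scheduling with groups [19]. The closest result we know for an unmodified LP solution concerns one machine. There the LP is solved by the preemptive version of Smith's rule, which is a 2-approximation (see [25]). In a network, LP optima have no such explicit description.

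Online algorithms for completion times mostly follow Hall et al. [12]. At geometrically spaced times, they select a heavy set of jobs that fits before a deadline. For concurrent open shop, Garg et al. [10] select this set by rounding an LP. Khuller et al. [18] improved their polynomial-time ratio to $10$, or $7.78$ with randomization, without using preemption.

For unrelated machines with preemption, Bienkowski et al. [3] obtain the ratio $3$ deterministically and $2.443$ with randomization, without a polynomial time bound. Jäger, Lindermayr and Zondervan [16] recently showed that Proportional Fairness is 3-competitive there, and 4-competitive in the general polytope scheduling model of [13]. That rule does not need to know job sizes, and it runs in polynomial time at a loss of $1+\epsilon$.

Schedules that are good for several objectives at once are studied in [2, 11]. Gupta, Moondra and Singh [11] approximate all symmetric norms of the completion times on unrelated machines, offline and without preemption, within a factor of $4$ ($8$ in polynomial time).

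Much of the coflow literature concerns a switch that sends an integral matching in each slot [1, 5, 23]. Our arguments need divisible bandwidth and do not apply to that model.

### 1.2 Our Contributions

The results below hold in both network models. The upper bounds allow release times.

**The LP schedule.** Suppose the horizon is at least the last release time plus the time needed to send the flows one by one. Then every optimal solution of the LP in [6] is a 2-approximate schedule, and the factor is tight (Theorem 4.3 and Proposition 4.5). For every $\epsilon\in(0,1)$, the weighted flow time of the same schedule is at most $1/\epsilon$ times the optimum on the network with capacities scaled by $1-\epsilon$ (Theorem 4.4). Stretching appears only in the proof: if the tails were long on average, a slight stretch would lower the LP objective itself.

**An online algorithm.** Suppose each coflow, with its weight and demands, is revealed at its release. Running the solution of a one-slot LP in every slot is $e$-competitive for all weighted $\ell_p$ norms of the completion times simultaneously (Theorem 5.3). These include total weighted completion time and makespan.

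In continuous time we obtain a deterministic polynomial-time $(e+\epsilon)$-competitive algorithm for clairvoyant polytope scheduling (Theorem 5.4). For weighted completion time, the best earlier bounds we know are $4+\epsilon$ in polynomial time for general polytopes [16], and $3$ for deterministic algorithms on unrelated machines with any running time [3, 16].

**A matching lower bound.** For every $\rho<e$, there is an instance in which no schedule is within a factor $\rho$ of optimal for all weighted $\ell_p$ norms (Theorem 6.1). Thus the best simultaneous ratio is $e$, both online and offline.

### 1.3 Paper Organization

Sections 2 and 3 define the models and the LP. Section 4 analyzes the LP schedule, Section 5 gives the online algorithm, and Section 6 proves the lower bound. Section 7 lists open questions. Appendix A extends Section 4 to super-polynomial horizons.

## 2 Model and Problem Definition

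The network is a directed graph with link capacities. There are $n$ coflows $F_1,\dots,F_n$, with weights $w_j>0$. Each flow $f\in F_j$ has a source, a sink, a positive demand and an integer release time $r_f\ge0$. We put $r_j=\max_{f\in F_j}r_f$. Slot $t\ge 1$ is the time interval $[t-1,t]$.

Let $P$ be the set of vectors $z\ge0$ such that, in a single slot, every flow $f$ can send $z_f$ times its demand. In the single path model the data must follow the prescribed paths. In the free path model it may form any multicommodity flow.

In both cases $P$ is a downward-closed polytope described by a linear program of polynomial size. Scaling all capacities by $s$ replaces $P$ by $sP$. Our upper bounds use nothing else about the network.

Let $p_f=1/\max\{z_f:z\in P\}$ be the time that $f$ needs on its own, which we assume is positive and finite. By convexity,
$$\Big\{z\ge0:\sum_f p_fz_f\le1\Big\}\subseteq P. \tag{1}$$

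A *schedule* is a sequence $x(1),x(2),\ldots\in P$, eventually zero, with $\sum_t x_f(t)=1$ for all $f$ and $x_f(t)=0$ for $t\le r_f$. The *progress* of coflow $j$ by time $t\geq 0$ is
$$X_j(t)=\min_{f\in F_j}\sum_{\ell\le t}x_f(\ell).$$
For schedules $y$ and $z$ we write $Y_j$ and $Z_j$. The completion time $C_j(x)$ is the first $t$ with $X_j(t)=1$.

The basic objective is $C(x)=\sum_jw_jC_j(x)$, and OPT is its minimum. The *weighted $\ell_p$ norm* of the completion times is $(\sum_j w_jC_j^p)^{1/p}$ for $1\le p<\infty$, and $\max_jC_j$ for $p=\infty$.

## 3 Linear Programming Relaxation

Define the *fractional completion time*
$$M_j(x)=\sum_{t\ge0}\big(1-X_j(t)\big)=\sum_{t\ge1}t\,\big(X_j(t)-X_j(t-1)\big), \tag{2}$$
and let $M(x)=\sum_jw_jM_j(x)$. Note that $r_j<M_j(x)\le C_j(x)$. The LP of [6] with horizon $T$ is
$$\begin{aligned}
\text{minimize}\quad&\sum_jw_j\Big(1+\sum_{t=1}^T(1-X_j(t))\Big)\\
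\text{subject to}\quad&\textstyle\sum_{t\le T}x_f(t)=1&&\forall f,\\
&X_j(t)\le\textstyle\sum_{\ell\le t}x_f(\ell)&&\forall j,\ f\in F_j,\ t\le T,\\
&x_f(t)=0&&\forall f,\ t\le r_f,\\
&x(t)\in P&&\forall t\le T.
\end{aligned}$$
At an optimum, the variable $X_j(t)$ equals the progress defined above. So the LP minimizes $M$ over schedules that end by time $T$. We assume that
$$T\ \ge\ T_0:=\max_f r_f+\Big\lceil\sum_fp_f\Big\rceil .$$
By (1), some schedule ends by time $T_0$, so the LP is feasible.

**Proposition 3.1.** *If $T\ge T_0$, every optimal LP solution minimizes $M$ over all schedules of any length. In particular, its value is at most* OPT.

*Proof.* It suffices to show that for each horizon $T'\ge T$, some optimal solution ends by $T_0$. Among the optimal solutions for $T'$, choose $x$ minimizing $\sum_{f,t}t\,x_f(t)$. Suppose $x_g(t')>0$ for some flow $g$ and some $t'>T_0$.

There are at least $\sum_fp_f$ slots $t$ with $\max_fr_f<t\le T_0$. Over these slots, the quantities $\sum_fp_fx_f(t)$ add up to less than $\sum_fp_f$. Hence one of them is less than 1. By (1), a small amount of $g$ can be moved from $t'$ to that slot. This lowers $\sum_{f,t}t\,x_f(t)$ and decreases no $X_j(t)$, a contradiction. ∎

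## 4 Approximation without Stretching

### 4.1 The LP Schedule

The algorithm is the heuristic of [6]: compute any optimal solution $x$ of the LP, and send $x(t)$ in slot $t$.

The analysis mixes a small amount of another schedule into $x$, in such a way that every flow receives slightly more than its demand. The surplus is then removed from the end. The resulting saving in the LP objective is proportional to the *true* completion times, however little data was sent at those times. Since $x$ is optimal, the saving cannot exceed the cost of the mixing.

### 4.2 Analysis

**Lemma 4.1.** *Let $x$ minimize $M$ over all schedules. Let $0<s<1$, and let $y$ be a schedule with $y(t)\in sP$ for all $t$. Then*
$$(1-s)\,C(x)+s\,M(x)\le M(y).$$

*Proof.* Choose $\delta\in(0,1)$ so that $X_j(t)+\delta\le1$ for all $j$ and all $t<C_j(x)$. The vector
$$(1-\delta s)\,x(t)+\delta\, y(t)$$
is a convex combination of $x(t)$ and $y(t)/s$, so it lies in $P$. These vectors respect the release times and give each flow a total of $1+\delta(1-s)>1$. Stop each flow when its total reaches 1. This yields a schedule $z$ with
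$$Z_j(t)\ge\min\{1,\ (1-\delta s)X_j(t)+\delta Y_j(t)\}.$$

If $t<C_j(x)$, the second term is at most 1. Therefore
$$Z_j(t)-X_j(t)\ge\delta\big(Y_j(t)-sX_j(t)\big).$$
If $t\ge C_j(x)$, then $X_j(t)=1$. Therefore
$$Z_j(t)-X_j(t)\ge\min\{0,\delta(Y_j(t)-s)\}\ge-\delta\big(1-Y_j(t)\big).$$
Both cases can be written as
$$Z_j(t)-X_j(t)\ge\delta\Big[(1-s)\,\mathbf 1_{[X_j(t)<1]}+s\big(1-X_j(t)\big)-\big(1-Y_j(t)\big)\Big]. \tag{3}$$
Multiplying by $w_j$ and summing over $j$ and $t\ge0$ gives
$$M(x)-M(z)\ge\delta\big[(1-s)C(x)+sM(x)-M(y)\big].$$
The left side is at most 0, because $x$ minimizes $M$. ∎

We apply this lemma with $y$ a slightly stretched copy of $x$.

**Lemma 4.2.** *Let $x$ be a schedule that ends by time $T$, and let $\eta=1/(T+1)$. There is a schedule $y$ with $y(t)\in(1-\eta)P$ for all $t$ and $M(y)\le(1+\eta)M(x)$.*

*Proof.* Let each slot $t$ pass an $\eta t$ fraction of its contents to slot $t+1$. With $x(0)=0$, this gives
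$$y(t)=(1-\eta t)\,x(t)+\eta(t-1)\,x(t-1),\qquad 1\le t\le T+1 .$$
The two coefficients are nonnegative and sum to $1-\eta$, so $y(t)\in(1-\eta)P$. Data is only delayed, so $y$ is a schedule. For each flow $f$ and $1\le t\le T+1$,
$$\sum_{\ell\le t}y_f(\ell)=(1-\eta t)\sum_{\ell\le t}x_f(\ell)+\eta t\sum_{\ell\le t-1}x_f(\ell).$$
Hence $Y_j(t)\ge X_j(t)-\eta t\,(X_j(t)-X_j(t-1))$. Summing over $t$ and using (2) gives $M_j(y)\le(1+\eta)M_j(x)$. ∎

**Theorem 4.3.** *In both the single path and the free path model, every optimal solution $x$ of the LP with horizon $T\ge T_0$ satisfies*
$$C(x)\le2M(x)\le2\,\mathrm{OPT}.$$

*Proof.* By Proposition 3.1, Lemma 4.1 applies to $x$. Take $y$ from Lemma 4.2 and $s=1-\eta$. Then
$$\eta\, C(x)+(1-\eta)M(x)\le(1+\eta)M(x),$$
which is $C(x)\le 2M(x)$. ∎

Lemma 4.1 also bounds flow time.

**Theorem 4.4.** *Let $x$ be as in Theorem 4.3. For every $\epsilon\in(0,1)$ and every schedule $y$ for the network with capacities scaled by $1-\epsilon$,*
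$$\sum_jw_j\big(C_j(x)-r_j\big)\le\frac1\epsilon\sum_jw_j\big(C_j(y)-r_j\big).$$

*Proof.* Apply Lemma 4.1 with $s=1-\epsilon$, and subtract $\sum_jw_jr_j$ from both sides. Then use $M_j(x)\ge r_j$ and $M_j(y)\le C_j(y)$. ∎

This trade-off is familiar from the standard conversion of fractional to integral flow time (see, e.g., [4]). That conversion modifies the schedule for a chosen $\epsilon$. Here one unmodified schedule works for every $\epsilon$.

### 4.3 Tightness

**Proposition 4.5.** *For every $n\ge2$, there is an instance of both models with $n$ coflows in which every optimal LP solution costs at least $2\frac{n-1}{n+1}\,\mathrm{OPT}$.*

*Proof.* Take $n$ disjoint links of capacity 1. Coflow $j$ has weight 1, is released at time 0, and has a unit demand on every link except link $j$.

Link $i$ imposes $\sum_{j\ne i}X_j(t)\le t$. Adding these constraints gives $\sum_jX_j(t)\le nt/(n-1)$, with equality only if every $X_j(t)$ equals $t/(n-1)$. Sharing each link equally attains equality for all $t\le n-1$. So every LP optimum finishes all coflows at time $n-1$ and costs $n(n-1)$. Sending the coflows one after another costs $n(n+1)/2$. ∎

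**Remark.** Theorem 4.3 fails if the horizon is only required to make the LP feasible. Let $T\geq 2$, and take two consecutive links of capacities $1$ and $1+1/T^2$. There are two coflows of one flow each. The first uses both links, with demand $T-1+1/T$ and weight $1/T$. The second uses only the second link, with demand 1 and weight 1.

To end by time $T$, a schedule must saturate the second link in every slot. So the second coflow finishes at time $T$. Sending it first and ending at time $T+1$ costs at most 3.

## 5 Online Algorithm

Now coflow $j$, with its weight and demands, is revealed only at time $r_j$. We again run LP solutions without rounding, but each LP covers a single slot.

### 5.1 Throttle Algorithm

Fix $\gamma\ge1$. Define checkpoints $g_0=0$ and $g_{k+1}=\lfloor\gamma(g_k+1)\rfloor$. For real $u\geq 0$, let $\kappa(u)$ be the last checkpoint at or before $u$. The main case is $\gamma=1$, in which $\kappa(t)=t$ for every slot $t$.

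The algorithm idles while $\kappa(t)=0$. In every later slot $t$ it does the following.

1. Let $U$ be the set of unfinished coflows with $r_j<t$.
2. Let $\chi_j$ be the indicator vector of the flows in $F_j$, and solve
$$\text{maximize }\sum_{j\in U}w_jy_j\quad\text{subject to}\quad\sum_{j\in U}y_j\chi_j\in P,\qquad0\le y_j\le\frac1{\kappa(t)}. \tag{4}$$
3. For each $j\in U$, send a $y_j$ fraction of the *original* demand of each flow in $F_j$, or all that remains if this is less.

After scaling by $\kappa(t)$, program (4) is the fractional version of the selection problem in [10, 12] with deadline $\kappa(t)$. Those algorithms choose an integral set of jobs and commit to it for a whole phase. Throttle uses the fractional solution as a vector of rates and recomputes it when $U$ or $\kappa$ changes.

### 5.2 Analysis

Let $C_j$ be the completion times of Throttle, and let $C_j^*$ be those of an arbitrary schedule. For real $u\ge0$, let $y_j(u)$ be the value of $y_j$ in slot $\lfloor u\rfloor$. Put $y_j(u)=0$ if $\kappa(u)=0$ or if $j\notin U$ in that slot. Then
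$$0\le\kappa(u)\le u,\qquad 0\le \kappa(u)\,y_j(u)\le1,\qquad\int_0^{C_j}y_j(u)\,du\le1. \tag{5}$$
The last inequality holds because the integral is the fraction of $F_j$ sent before slot $C_j$. We also have
$$C_j^*>\kappa(u)\ \Longrightarrow\ \gamma C_j^*>u. \tag{6}$$
Indeed, if $\kappa(u)=g_k$ and $C_j^*>g_k$, then $C^*_j\ge g_k+1$. Hence $\gamma C_j^*\ge g_{k+1}>u$.

Call $1-\kappa(u)y_j(u)$ the *shortfall* of coflow $j$ at time $u$. The first lemma bounds the total shortfall at each time. The second shows that a coflow which finishes late must accumulate a large shortfall.

**Lemma 5.1.** *For every $u\ge0$,*
$$\sum_{j:\,C_j>u}w_j\big(1-\kappa(u)y_j(u)\big)\le\sum_{j:\,\gamma C_j^*>u}w_j .$$

*Proof.* Write $\kappa=\kappa(u)$. If $\kappa=0$, the right side is the total weight by (6), and we are done.

Otherwise, let $A$ be the set of coflows, released or not, that are unfinished at the start of slot $\lfloor u\rfloor$. Let $S=\{j\in A:C_j^*\le\kappa\}$. Every $j\in S$ has $r_j<\kappa$, so $S\subseteq U$.

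The average of the comparison schedule over $[0,\kappa]$ lies in $P$ and dominates $\frac1\kappa\sum_{j\in S}\chi_j$. So setting $y_j=1/\kappa$ on $S$ and $0$ elsewhere is feasible for (4). By optimality, $\kappa\sum_{j\in A}w_jy_j(u)\ge\sum_{j\in S}w_j$. Equivalently,
$$\sum_{j\in A}w_j\big(1-\kappa y_j(u)\big)\le\sum_{j\in A\setminus S}w_j .$$
The terms on the left are nonnegative, and $A$ contains every $j$ with $C_j>u$. By (6), every $j\in A\setminus S$ has $\gamma C_j^*>u$. ∎

In particular, once $u\ge\gamma\max_jC_j^*$, every coflow with $C_j>u$ has $y_j(u)\ge1/u$. By (5), all $C_j$ are finite.

**Lemma 5.2.** *For every coflow $j$ and every $\theta\ge0$,*
$$\int_\theta^\infty\mathbf 1_{[u<C_j]}\big(1-\kappa(u)y_j(u)\big)\,du\ \ge\ \Big(\frac{C_j}e-\theta\Big)^+ .$$

*Proof.* Let $a=C_j/e$. The integrand is nonnegative, so we may assume $a>\theta$. By (5), for $u>0$,
$$1-\kappa(u)y_j(u)\ \ge\ \min\{1,a/u\}\big(1-\kappa(u)y_j(u)\big)\ \ge\ \min\{1,a/u\}-a\,y_j(u).$$
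The integral of the right side over $[\theta,C_j]$ is at least
$$(a-\theta)+a\ln(C_j/a)-a=a-\theta. \qquad ∎$$

**Theorem 5.3.** *In both models, for every schedule with completion times $C^*_j$ and every nondecreasing convex function $\varphi:[0,\infty)\to\mathbb R$, Throttle satisfies*
$$\sum_jw_j\,\varphi\Big(\frac{C_j}{e\gamma}\Big)\le\sum_jw_j\,\varphi(C_j^*).$$
*Hence it is $e\gamma$-competitive for all weighted $\ell_p$ norms, $1\le p\le\infty$, simultaneously. It runs in polynomial time for every fixed rational $\gamma>1$, and for $\gamma=1$ if $T_0$ is polynomial.*

*Proof.* Integrate Lemma 5.1 over $u\ge\theta$ and apply Lemma 5.2. This gives
$$\sum_jw_j(C_j/e-\theta)^+\le\sum_jw_j(\gamma C_j^*-\theta)^+\qquad\text{for all }\theta\ge0. \tag{7}$$
Dividing by $\gamma$ proves the claim for every function $v\mapsto(v-\theta)^+$ with $\theta\ge0$. On any finite subset of $[0,\infty)$, a nondecreasing convex function agrees with a constant plus a nonnegative combination of these. This proves the claim for all $\varphi$. For the norms, take $\varphi(v)=v^p$, and let $p\to\infty$ for the makespan.

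It follows that Throttle ends by time $e\gamma T_0$. Program (4) changes only at a release, a completion or a checkpoint, and the rates can be kept between these events. Since $g_{k+1}+1>\gamma(g_k+1)$, there are $O(n+\log T_0)$ events for fixed $\gamma>1$. For $\gamma=1$ there are $O(n+T_0)$. ∎

With equal weights, (7) says that the vector $C/(e\gamma)$ is weakly majorized by $C^*$. The guarantee then extends to every monotone symmetric norm [21].

### 5.3 Continuous Time

In polytope scheduling [13], time is continuous and release times need not be integers. The scheduler picks a rate vector from a downward-closed polytope at each moment. A clairvoyant online algorithm knows the weights and sizes of the released jobs, and the restriction of the polytope to those jobs. Unrelated machines with preemption and migration are a special case [13, 16].

Measuring rates as fractions of job sizes puts this problem in our notation, with each job a coflow of one flow.

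**Theorem 5.4.** *For every fixed $\epsilon>0$, clairvoyant polytope scheduling has a deterministic online algorithm that is $(e+\epsilon)$-competitive for all weighted $\ell_p$ norms of the completion times simultaneously. The same holds for coflows in continuous time. The algorithm takes polynomial time when $P$ is given by a linear program.*

*Proof.* Fix a rational $\gamma\in(1,1+\epsilon/e]$, and let $g_0=0$. Let $g_1$ be the smallest of the positive release times $r_j$ and the values $p_f$ of flows in coflows released at time 0. The algorithm knows $g_1$ by time $g_1$, and no schedule completes a coflow earlier. Put $g_{k+1}=\gamma g_k$ for $k\ge1$.

Idle until $g_1$. At each time $u\ge g_1$, use the rates $y_j(u)$ given by (4), with $U=\{j:r_j\le u<C_j\}$ and cap $1/\kappa(u)$.

Then (5) holds. Implication (6) follows from $C_j^*\ge g_1$ when $\kappa(u)=0$, and from $u<\gamma\kappa(u)$ otherwise. The proof of Lemma 5.1 applies with $A=\{j:C_j>u\}$. Lemma 5.2 and the derivation of the guarantee are unchanged.

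There are $O(n+\log_\gamma(e\gamma T_0/g_1))$ events. Program (4) does not depend on the remaining demands, so all rates have polynomial bit length. The completion times solve a triangular linear system whose coefficients have polynomial bit length, so they do too. ∎

## 6 Lower Bound for Simultaneous Approximation

**Theorem 6.1.** *For every $\rho<e$, there is an instance in which no schedule is within a factor $\rho$ of optimal for every weighted $\ell_p$ norm, $1\le p<\infty$. All release times are 0, all capacities and demands are 1, and each flow has a unique source-sink path. The bound therefore holds in both models.*

The proof builds a network that behaves like a fractional version of online bidding. The averaging in Lemma 6.3 is modeled on the lower bound of $e$ for randomized bidding by Chrobak et al. [8]. Confining flows to canonical paths is a standard device in routing lower bounds (see [9]).

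**Lemma 6.2.** *For every $n\geq 2$, there is an instance with $n$ coflows, zero release times, unit capacities and demands, and unique paths, such that:*

*(a) for each $k$, coflows $F_1,\dots,F_k$ can be completed in $k$ slots;*

*(b) if $z\in P$ and $\bar z_i$ is the average of $z_f$ over $f\in F_i$, then $\sum_{k=1}^n\max_{i\ge k}\bar z_i\le1$.*

*Proof.* Take disjoint sets $A_1,\dots,A_n$ of $n$ *items* each. A *block* is a set of $n$ items that contains at most $k$ items of $A_1\cup\dots\cup A_k$, for every $k$. Each item lies in some block. Number the blocks $1,\dots,L$, and let $H$ be the bipartite incidence graph of items and blocks.

*A cover of large girth.* Free groups are residually finite [20]: for any finite set of nontrivial elements, there is a homomorphism to a finite group that maps none of them to the identity. So we can label the edges $aB$ of $H$ with elements $h_{aB}$ of a finite group $\Gamma$, such that no nonempty reduced word of length at most $2L$ in the labels equals the identity.

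Let $\tilde H$ have vertex set $V(H)\times\Gamma$, and join $(a,g)$ to $(B,gh_{aB})$ whenever $a\in B$. Above each edge $aB$ of $H$ lies a perfect matching between the copies of $a$ and the copies of $B$. A cycle in $\tilde H$ spells a reduced word equal to the identity. Hence $\tilde H$ has no cycle of length at most $2L$.

*The network.* Each copy of a block becomes a *shared* link with its own two endpoints. Each copy of an item of $A_i$ becomes a flow of $F_i$ with its own source and sink. The flow visits the shared links adjacent to it in $\tilde H$, in increasing order of block number. Links *owned* by the flow join its source, these shared links and its sink into a path. All capacities and demands are 1.

Consider any directed path from the source of $f$ to its sink. It alternates between owned links and shared links $b_1,\dots,b_m$. The block numbers increase along it, so $m\le L$. Let $f=f_0,f_1,\dots,f_m=f$ be the owners of the owned links, in order. Then $f_0,b_1,f_1,\dots,b_m,f_m$ is a closed walk in $\tilde H$.

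If $f_{i-1}\ne f_i$ for some $i$, the walk uses the edge $b_if_i$ exactly once. It then contains a cycle of length at most $2L$, which is impossible. So every owner is $f$, and the path of $f$ is unique.

*Property (a).* Each link carries at most $k$ flows of $F_1\cup\dots\cup F_k$. All these flows can therefore be sent at rate $1/k$.

*Property (b).* Let $\hat z_a$ be the average of $z$ over the copies of item $a$. Averaging the capacity constraints of the copies of a block $B$ gives $\sum_{a\in B}\hat z_a\le1$.

For each $k$, choose an index $i(k)\ge k$ attaining $\max_{i\ge k}\bar z_i$. Let $n_i$ be the number of $k$ with $i(k)=i$. Then $\sum_in_i=n$, and $n_1+\dots+n_k\le k$ for all $k$. So choosing $n_i$ items uniformly at random from each $A_i$ always gives a block. Taking expectations yields $\sum_in_i\bar z_i\le1$, which is (b). ∎

**Lemma 6.3.** *Let $\sigma\ge1$. If a schedule for this instance has $C_k\le\sigma k$ for all $k$, then*
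$$\ln n\le\frac\sigma e\big(1+\ln(\sigma n)\big)+\frac{\pi^2\sigma^2}6 .$$

*Proof.* Let $x$ be the schedule, and put $m_k(t)=\max_{i\ge k}\bar x_i(t)$. Since $C_k\le\sigma k$, we have $\sum_{t\le\sigma k}m_k(t)\ge1$. Dividing by $k$ and summing gives
$$\ln n\le\sum_{k=1}^n\frac1k\le\sum_{t\le\sigma n}\ \sum_{k=\lceil t/\sigma\rceil}^n\frac{m_k(t)}k. \tag{8}$$

Fix $t$, and let $a=\lceil t/\sigma\rceil$. Put $d_\ell=m_\ell(t)-m_{\ell+1}(t)\ge0$, with $m_{n+1}(t)=0$. By (b), $\sum_\ell\ell d_\ell=\sum_km_k(t)\le1$. Using $(\ln v)/v\le1/e$, we get
$$\sum_{k=a}^n\frac{m_k(t)}k=\sum_{\ell=a}^n\ell d_\ell\cdot\frac1\ell\sum_{k=a}^\ell\frac1k\le\max_{\ell\ge a}\frac{1/a+\ln(\ell/a)}\ell\le\frac1{a^2}+\frac1{ea}\le\frac{\sigma^2}{t^2}+\frac\sigma{et}.$$
Substituting this into (8) proves the lemma. ∎

*Proof of Theorem 6.1.* Choose $\sigma$ with $\max\{1,\rho\}<\sigma<e$. Choose $n$ so large that the inequality of Lemma 6.3 fails, and take the instance of Lemma 6.2. For a large integer $N$ with $2^N\ge2n$, define weights $w_i=2^{-N^{2i-1}}$ and exponents $q_k=N^{2k}$.

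Fix $k$. By (a), some schedule completes $F_1,\dots,F_k$ by time $k$ and all other coflows by time $2n$. For $i>k$ we have
$$w_i(2n)^{q_k}\le(2n/2^N)^{q_k}\le1.$$
So each term $w_iC_i^{q_k}$ of this schedule is at most $k^{q_k}$. The optimal weighted $\ell_{q_k}$ norm is therefore at most $n^{1/q_k}k$.

In any schedule, the same norm is at least $w_k^{1/q_k}C_k=2^{-1/N}C_k$. A schedule within a factor $\rho$ of optimal for all these norms thus has
$$C_k\le\rho\,2^{1/N}n^{1/N^2}k\qquad\text{for all }k.$$
For large $N$ the right side is at most $\sigma k$. This contradicts Lemma 6.3 and the choice of $n$. ∎

## 7 Conclusion

With a sufficient horizon, the heuristic that performed best among the choices of $\lambda$ in [6] has the same guarantee as Stretch, and that guarantee is optimal unless P = NP. A one-slot LP, also used without rounding, attains online the best possible simultaneous ratio for all weighted $\ell_p$ norms.

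Theorem 6.1 does not show that $e$ is optimal for total weighted completion time alone. The best polynomial-time online ratio for that objective lies between $2$ and $e$, assuming P ≠ NP, and we leave it open. The networks in our lower bound are also very large. It would be useful to know the simultaneous ratio for small or structured topologies, and to test Throttle on real traces.

## Appendix A. Super-Polynomial Horizons

As in [6], we replace slots by geometrically growing intervals. Fix $\gamma>1$. Let $0=\tau_0<\tau_1<\cdots$ consist of the checkpoints of Section 5.1 together with all release times $r_f$. Then $\tau_k\le\gamma(\tau_{k-1}+1)$. Put $L_0=1$, and $L_k=\tau_k-\tau_{k-1}$ for $k\geq 1$.

An *interval schedule* is an eventually zero sequence $x(k)\in L_kP$, $k\geq 1$, with $\sum_kx_f(k)=1$ and with $x_f(k)=0$ whenever $\tau_k\le r_f$. It is run by sending $x(k)/L_k$ in each slot of $[\tau_{k-1},\tau_k]$. This respects the release times, since they are interval endpoints.

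Define $X_j(k)$ as before, and let $K_j$ be the first $k$ with $X_j(k)=1$. Set
$$M_j=\sum_{k\ge0}L_k\big(1-X_j(k)\big)=\sum_{k\ge1}(1+\tau_{k-1})\big(X_j(k)-X_j(k-1)\big),$$
$$D_j=\sum_{k\ge0}L_k\mathbf 1_{[X_j(k)<1]}=1+\tau_{K_j-1}.$$
Let $M$ and $D$ be the weighted sums. The *interval LP* minimizes $M$ over interval schedules that use only the first $K$ intervals, where $K$ is the least index with $\tau_K\ge T_0$. It has polynomial size for fixed $\gamma$.

**Theorem A.1.** *Every optimal solution $x$ of the interval LP, run as above, has total weighted completion time at most $\gamma(1+\gamma)\,\mathrm{OPT}$.*

*Proof.* First, $x$ minimizes $M$ over interval schedules of any length. The proof of Proposition 3.1 applies: the intervals between $\max_fr_f$ and $\tau_K$ have total length at least $\sum_fp_f$. If some data is sent after $\tau_K$, one of these intervals has $\sum_fp_fx_f(k)<L_k$ and can take a little of it.

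Grouping the slots of any schedule into intervals gives an interval schedule with $M_j\le D_j\le C_j$. Hence $M(x)\le\mathrm{OPT}$.

Next, let $y$ be an interval schedule with $y(k)\in sL_kP$ for all $k$. The construction in Lemma 4.1 gives (3) with $k$ in place of $t$. Multiplying by $w_jL_k$ and summing yields
$$(1-s)D(x)+sM(x)\le M(y). \tag{9}$$

Let $\eta=1/\tau_{K+1}$ and $x(0)=0$. For $1\le k\le K+1$, define
$$y(k)=\Big(1-\frac{\eta\tau_k}{L_k}\Big)x(k)+\frac{\eta\tau_{k-1}}{L_{k-1}}\,x(k-1).$$
The coefficients are nonnegative, and
$$y(k)\in(L_k-\eta\tau_k+\eta\tau_{k-1})P=(1-\eta)L_kP.$$
As in Lemma 4.2, $y$ is an interval schedule with
$$Y_j(k)\ge X_j(k)-\frac{\eta\tau_k}{L_k}\big(X_j(k)-X_j(k-1)\big).$$
Therefore
$$M_j(y)\le M_j(x)+\eta\sum_k\tau_k\big(X_j(k)-X_j(k-1)\big)\le(1+\eta\gamma)M_j(x).$$

Now (9) with $s=1-\eta$ gives $D(x)\le(1+\gamma)M(x)$. Finally, coflow $j$ finishes by time $\tau_{K_j}\le\gamma D_j$. ∎

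Taking $\gamma$ close to 1 gives a polynomial-time $(2+\epsilon)$-approximation, without rounding, for arbitrary demands and release times.
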